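# Ridge Is the Only Symmetric Separable Penalty That Preserves Monotonic Risk Relationships under Distribution Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

LeJeune, Liu, and Heckel proved that, for ridge-regularized linear models under a broad class of covariate shifts, the out-of-distribution risk is asymptotically a monotonic function of the in-distribution risk. They also stated that this extends to other separable penalties when two scalar parameters of the shift agree. We show that it extends to no other even convex penalty. For every non-quadratic penalty we determine exactly which diagonal shifts admit a monotonic relation, and for the lasso, elastic net, and Huber penalties we do so for arbitrary test covariances. We also determine how large the failure can be. Among diagonal shifts that leave all ridge risks unchanged, the worst out-of-distribution error of a classifier with vanishing in-distribution error is exactly $\frac1\pi\arcsin\frac{K-1}{K+1}$, where $K$ is a condition number of the penalty. This is $0$ for ridge and $1/2$ for every $\ell_p$ penalty with $p\neq2$.

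## 1 Introduction

Regularization parameters are usually tuned on data from the training distribution $P$, even when the model will be used on another distribution $Q$. This is justified if the risk on $Q$ is an increasing function of the risk on $P$. Such relations appear, approximately, on many benchmarks (Recht et al., 2019; Miller et al., 2021).

LeJeune et al. (2024, Theorem 3) proved exact relations for high-dimensional empirical risk minimization with a ridge penalty. For isotropic training features, the shift enters through two numbers: the scaling $\gamma$ of the variance along the true coefficient vector, and the average scaling $\kappa$ over all directions. The limiting risks obey

$$
\begin{aligned}
\mathcal R_Q&=\kappa\,\mathcal R_P &&\text{for squared error, if }\gamma=\kappa,\\
\tan(\pi\mathcal R_Q)&=\sqrt{\kappa/\gamma}\,\tan(\pi\mathcal R_P)&&\text{for misclassification error.}
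\end{aligned}\tag{1}
$$

In their Section 4.4 and Appendix D.6, they argue by linearization that other separable penalties have monotonic relations when $\gamma=\kappa$, and only then. They call such shifts task-independent. In this paper we determine how far (1) extends beyond ridge.

First, we give a subspace shift with $\gamma=\kappa$ under which tuning the lasso on $P$ produces a classifier that is nearly perfect on $P$ and nearly at chance on $Q$. The unregularized estimator has the same risk on both.

We then characterize the shifts that admit a monotonic relation. For a non-quadratic penalty, the equation $\gamma=\kappa$ is replaced by a condition on every magnitude of the true coefficients. It says that the shift is equivalent to a trivial one, under which the relation holds for all coefficient vectors whatsoever.

Finally, we compute the worst case for each penalty. Any departure from a quadratic allows the ratio $\mathcal R_Q/\mathcal R_P$ to approach the elementary bound that holds for arbitrary linear models. The worst error on $Q$ of a nearly perfect classifier on $P$ is given by a closed formula.

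### 1.1 Prior Theoretical Work on Risk Relations and Their Failure

Miller et al. (2021) and Mania and Sra (2020) derived approximate linear relations, from a Gaussian mixture model and from a model similarity assumption, respectively. Tripuraneni et al. (2021) obtained an exact relation for random feature regression, and Patil et al. (2024) studied optimal tuning under general shifts. These last two works use a ridge penalty.

Teney et al. (2023), Sanyal et al. (2024), and Salaudeen et al. (2025) showed that shifts in spurious or nuisance features can break the relation. Tripuraneni and Mackey (2020) gave lower bounds on the error of lasso and ridge predictions in a fixed test direction, caused by shrinkage bias. Our constructions also exploit shrinkage bias. However, they use shifts that change no limiting ridge risk, and they apply to every other penalty.

Closest to our work is that of LeJeune et al. (2024), whose framework we use. They identified the nonlinearity of the proximal operator as the obstacle for general penalties. We confirm that $\gamma=\kappa$ is necessary for diagonal shifts, and we show that it is not sufficient. Their theorem for ridge is unaffected.

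The asymptotic description of the estimator in Proposition 2 is standard (Bayati and Montanari, 2012; Thrampoulidis et al., 2018; Loureiro et al., 2021). The angle $\arcsin\frac{K-1}{K+1}$ is the one in the classical Kantorovich inequality.

## 2 Failure of the Relation for the Lasso under a Subspace Shift

Let $P=\mathcal N(0,I_d/d)$ and $Q=\mathcal N(0,\Sigma_Q/d)$. The ground truth $\beta^*\in\mathbb R^d$ has i.i.d. entries distributed as a random variable $B$. The risk of a vector $\beta$ is either the squared error $\mathbb E(x^\top\beta-x^\top\beta^*)^2$ or the misclassification error $\Pr\big((x^\top\beta)(x^\top\beta^*)<0\big)$, with $x$ drawn from $P$ or $Q$.

For a penalty $r$, we consider

$$
\widehat\beta=\arg\min_\beta\ \frac12\sum_{i=1}^n(y_i-x_i^\top\beta)^2+\lambda\sum_{j=1}^d r(\beta_j),\qquad y_i=a\,x_i^\top\beta^*+\sigma\xi_i .\tag{2}
$$

Here $x_i\sim P$ and $\xi_i\sim\mathcal N(0,1)$ are independent, $a,\sigma,\lambda>0$, and $n/d\to\delta>1$. We write $\mathcal R_P$ and $\mathcal R_Q$ for the limits in probability of the risks of $\widehat\beta$ as $d\to\infty$.

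For the example, let $0<p<1/2$. Let $B$ be symmetric, with $|B|$ equal to $0$, $1$, and $\sqrt{(1-p)/p}$ with probabilities $1-2p$, $p$, and $p$. Let $\Sigma_Q=\Pi/p$, where $\Pi$ projects onto the coordinates with $|\beta_j^*|=1$. Then $\gamma=\kappa=1$, so every ridge estimator has $\mathcal R_Q=\mathcal R_P$.

**Theorem 1 (Tuning the lasso).** *In this example, let $r(u)=|u|$ and $a=1$, and fix any $\delta>1$ and $\sigma>0$. The following hold for both metrics.*

*(a) For each $p$, as $\lambda\to0$, the risks $\mathcal R_P$ and $\mathcal R_Q$ have the same limit. It is $\sigma^2/(\delta-1)$ for squared error and $\frac1\pi\arctan(\sigma/\sqrt{\delta-1})$ for misclassification error.*

*(b) As $p\to0$, $\inf_\lambda\mathcal R_P\to0$.*

*(c) Let $\lambda=\lambda_p$ be any choice with $\mathcal R_P\to0$ as $p\to0$. Then $\mathcal R_Q\to1/2$ for misclassification error. For squared error, $\liminf\mathcal R_Q\ge1$, which is the risk of the zero vector.*

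The proof is in Appendix B. The risk in (a) is arbitrarily small when $\sigma$ is small. Thus a single regularization path contains a model that is accurate on both distributions, while minimizing the risk on $P$ selects one that is useless on $Q$.

## 3 Asymptotic Monotonic Relations for General Penalties

We now consider arbitrary priors, shifts, and penalties.

### 3.1 Distribution Shift Framework

**Assumption A (Setup).**

- (A1) $B$ is sub-Gaussian with mean zero and variance $\sigma_\beta^2>0$.
- (A2) $\Sigma_Q$ has uniformly bounded operator norm and may depend on $\beta^*$. The pair $(\beta^*,\Sigma_Q)$ is independent of the $x_i$ and $\xi_i$.
- (A3) The penalty $r:\mathbb R\to\mathbb R$ is even and convex, has at most polynomial growth, and satisfies $r(0)=0$.

We call $r$ *quadratic* if $r(u)=cu^2$ for some $c\ge0$. Scalar functions act on vectors entrywise, and $\iota(b)=b$ denotes the identity function.

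**Assumption B (Parameters).** For all polynomials $f,g$, the quantities $\frac1d f(\beta^*)^\top\Sigma_Q\,g(\beta^*)$ and $\frac1d\sum_j[\Sigma_Q]_{jj}f(\beta_j^*)$ converge in probability to constants. The limits

$$
\gamma=\lim\frac{\beta^{*\top}\Sigma_Q\beta^*}{d\,\sigma_\beta^2},\qquad \kappa=\lim\frac{\operatorname{tr}\Sigma_Q}{d}
$$

are positive.

Polynomials are dense in $L^2$ of a sub-Gaussian law, and $\Sigma_Q$ is bounded. By the law of large numbers, the limits therefore exist for all square-integrable $f,g$. They define a bounded bilinear form and a bounded function $q\ge0$:

$$
\tfrac1d f(\beta^*)^\top\Sigma_Q\,g(\beta^*)\to\langle f,g\rangle_Q,\qquad \tfrac1d\textstyle\sum_j[\Sigma_Q]_{jj}f(\beta_j^*)\to\mathbb E[qf].
$$

Inside expectations, functions are evaluated at $B$. For $P$, the corresponding objects are $\langle f,g\rangle_P=\mathbb E[fg]$ and $q=1$. If $\Sigma_Q$ is diagonal, then $\langle f,g\rangle_Q=\mathbb E[qfg]$. The third shift parameter $\mu$ of LeJeune et al. equals $1$ throughout, because $P$ has full rank.

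### 3.2 Asymptotic Risks of the Estimators

Let $\eta_\theta(y)=\arg\min_u\{\theta r(u)+\frac12(u-y)^2\}$ be the proximal operator. It is odd, nondecreasing, $1$-Lipschitz, and onto. For $G\sim\mathcal N(0,1)$ independent of $B$, define

$$
Y=aB+\tau G,\qquad m(b)=\mathbb E\,\eta_\theta(ab+\tau G),\qquad v(b)=\operatorname{Var}\eta_\theta(ab+\tau G).
$$

Then $m$ is odd and strictly increasing, and $v$ is even and positive.

**Proposition 2.** *Under Assumptions A and B, for all $a,\sigma,\lambda>0$ and $\delta>1$ there are $\tau,\theta>0$ with*

$$
\delta\tau^2=\sigma^2+\mathbb E(\eta_\theta(Y)-aB)^2,\qquad \lambda=\theta\big(\delta-\mathbb E\,\eta_\theta'(Y)\big).\tag{3}
$$

*Every triple $(a,\tau,\theta)\in(0,\infty)^3$ arises in this way. For any solution of (3), the squared error and misclassification error satisfy, respectively,*

$$
\mathcal R_Q=\langle m-\iota,m-\iota\rangle_Q+\mathbb E[qv],\qquad
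\cos(\pi\mathcal R_Q)=\frac{\langle\iota,m\rangle_Q}{\sqrt{\langle\iota,\iota\rangle_Q\,\big(\langle m,m\rangle_Q+\mathbb E[qv]\big)}},\tag{4}
$$

*and likewise for $P$.*

Because $\Sigma_Q$ may depend on $\beta^*$, we include a proof in Appendix A.

We say that a penalty has a *monotonic relation* under a shift if $\mathcal R_Q$ is a nondecreasing function of $\mathcal R_P$ across the estimators (2). The relations of LeJeune et al. hold across general losses and labeling functions, of which (2) is a subfamily. Restricting to (2) therefore strengthens our negative results. For classification, the label scale $a$ only changes the norm of the ground truth.

### 3.3 Main Result

**Definition 3.** The shift is *flat* if $\mathbb E[\,q(B)\mid |B|\,]=\kappa$ almost surely and, for all odd square-integrable $f,g$,

$$
\langle f,g\rangle_Q=\kappa\,\mathbb E[fg]+\frac{\gamma-\kappa}{\sigma_\beta^2}\,\mathbb E[Bf]\,\mathbb E[Bg].
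$$

For diagonal $\Sigma_Q$, the first condition implies both the second and $\gamma=\kappa$.

**Theorem 4 (Necessary and sufficient condition).** *Let Assumptions A and B hold with $r$ non-quadratic. Suppose that $\Sigma_Q$ is diagonal, or $r'(0+)>0$, or $r$ is Lipschitz.*

*(a) Regression. For squared error, a monotonic relation exists if and only if the shift is flat and $\gamma=\kappa$.*

*(b) Classification. For misclassification error, a monotonic relation exists if and only if the shift is flat.*

*When the relation exists, it is (1). Otherwise, two estimators have equal $\mathcal R_P$ and different $\mathcal R_Q$. For the lasso, both can be chosen with $a=1$.*

The proof is in Appendix C. The case $r'(0+)>0$ covers all sparsity-inducing penalties, including the lasso and elastic net. The Lipschitz case covers the Huber penalty.

By (4), a flat shift gives the same risks as the covariance

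$$
\kappa I_d+(\gamma-\kappa)\,\beta^*\beta^{*\top}/\|\beta^*\|^2 .
$$

For this covariance, (1) is an identity valid for every $\beta\in\mathbb R^d$, however it was obtained. So in the cases covered by the theorem, a non-quadratic penalty has a monotonic relation only under shifts that its estimators cannot distinguish from a trivial one. Ridge has the classification relation under every shift. The displayed covariance also shows that $\gamma=\kappa$ is not necessary for classification when $\Sigma_Q$ is not diagonal.

### 3.4 Task-Independent Shifts without Monotonic Relations

**Corollary 5.** *Let $r$ be any non-quadratic penalty, and consider either metric.*

*(a) The condition $\gamma=\kappa$ guarantees a monotonic relation for all diagonal shifts if and only if $|B|$ takes at most two values. Otherwise, there are diagonal counterexamples with $\gamma=\kappa=1$ and $\|\Sigma_Q-I_d\|$ arbitrarily small.*

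*(b) If $B$ is not symmetric, the deterministic covariance $\Sigma_Q=I_d+\mathbf 1\mathbf 1^\top/d$ has $\gamma=\kappa=1$ and admits no monotonic relation.*

The counterexamples in (a) exist, in particular, for Gaussian coefficients. Part (b) shows that even statistical independence of $\Sigma_Q$ and $\beta^*$ is insufficient.

Independence does suffice when $B$ is symmetric. For odd polynomials $f$, the entries of $f(\beta^*)$ are then centered. The averages in Assumption B have conditional variance $O(1/d)$ given $\Sigma_Q$, and their conditional means show that the shift is flat with $\gamma=\kappa$.

## 4 Worst-Case Deviations from the Relation

We next measure the size of the failure. Call a prior and a diagonal shift *neutral* if they satisfy Assumptions A and B with $\gamma=\kappa=1$. Ridge has $\mathcal R_Q=\mathcal R_P$ on every neutral pair.

Define the condition number of a nonzero penalty by

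$$
K=\frac{\sup\mathcal S}{\inf\mathcal S}\in[1,\infty],\qquad \mathcal S=\{\zeta/u:\ u>0,\ \zeta\in\partial r(u)\}.
$$

We have $K=1$ exactly when $r$ is quadratic. We have $K=\infty$ for $|u|^p$ with $p\ge1$ and $p\ne2$, for the elastic net, and for the Huber penalty.

**Theorem 6 (Exact worst case).** *Fix a non-quadratic penalty satisfying (A3). The suprema below range over neutral pairs and estimators (2).*

*(a) Among shifts with condition number at most $M>1$,*

$$
\sup\frac{\mathcal R_Q}{\mathcal R_P}=
\begin{cases}M&\text{for squared error,}\\ \sqrt M&\text{for misclassification error.}\end{cases}
$$

*(b) For misclassification error, with no restriction on the condition number,*

$$
\lim_{\varepsilon\downarrow0}\ \sup\{\mathcal R_Q:\mathcal R_P\le\varepsilon\}=\frac1\pi\arcsin\frac{K-1}{K+1},
$$

*where the right side is $1/2$ if $K=\infty$.*

The proof is in Appendix D. The upper bounds in (a) hold for arbitrary coefficient vectors. Thus knowing that a model was trained with a given non-quadratic penalty does not improve the worst-case ratio at all, whereas ridge reduces it to $1$.

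These gaps cannot be absorbed by replacing (1) with another curve. By Lemma 7, each estimator in Theorem 6 has a counterpart with the same penalty, exactly the same $\mathcal R_P$, and $\mathcal R_Q$ arbitrarily close to $\mathcal R_P$.

## 5 Conclusion

Among even separable convex penalties, the monotonic relations of LeJeune et al. hold for all task-independent shifts only in the case of ridge. For other penalties, we identified the condition that replaces $\gamma=\kappa$ and computed the worst failure exactly.

Theorem 4 leaves one case open: a non-diagonal shift combined with a penalty that is differentiable at zero and not Lipschitz, such as $|u|^{3/2}$. Our conditions remain sufficient there, but we have not proved them necessary. Corollary 5 and Theorem 6 do cover these penalties.

The evenness assumption cannot simply be dropped. For $r(u)=c_+u_+^2+c_-u_-^2$, the proximal operator is a linear combination of $y$ and $|y|$. If $B$ is symmetric and the shift is diagonal with $q$ even, the risks then depend on $q$ only through $\gamma$ and $\kappa$, so $\gamma=\kappa$ suffices.

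## Appendix A. Proof of Proposition 2

**Fixed point.** Consider the map

$$
(\tau,\theta)\mapsto\Big(\sqrt{\big(\sigma^2+\mathbb E(\eta_\theta(Y)-aB)^2\big)/\delta},\ \ \lambda/\big(\delta-\mathbb E\eta'_\theta(Y)\big)\Big).
$$

It is continuous, since $\mathbb E\eta_\theta'(Y)=\mathbb E[G\eta_\theta(Y)]/\tau$. We have $0\le\eta_\theta'\le1$ and $\|\eta_\theta(Y)-aB\|_{L^2}\le\tau+a\sigma_\beta$. Hence the map preserves the rectangle

$$
\Big[\tfrac{\sigma}{\sqrt\delta},\tfrac{\sigma+a\sigma_\beta}{\sqrt\delta-1}\Big]\times\Big[\tfrac\lambda\delta,\tfrac\lambda{\delta-1}\Big],\tag{5}
$$

and Brouwer's theorem gives a solution of (3). Conversely, given $(a,\tau,\theta)$, equations (3) define positive $\sigma^2$ and $\lambda$ once $\delta$ is large.

**Comparison theorem.** We use the following result of Thrampoulidis et al. (2015). Let $Z\in\mathbb R^{n\times d}$, $g\in\mathbb R^d$, and $h\in\mathbb R^n$ have independent standard normal entries. For compact sets $S,T$ and continuous $\psi$, set

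$$
\Psi=\min_{w\in S}\max_{u\in T}\ u^\top Zw+\psi(w,u),\qquad 
\Psi'=\min_{w\in S}\max_{u\in T}\ \|w\|h^\top u+\|u\|g^\top w+\psi(w,u).
$$

Then $\Pr(\Psi<c)\le2\Pr(\Psi'\le c)$. If $S,T$ are convex and $\psi$ is convex–concave, then also $\Pr(\Psi>c)\le2\Pr(\Psi'\ge c)$.

We apply this conditionally on $(\beta^*,\Sigma_Q,\xi)$, following the stability argument of Miolane and Montanari (2021). Put $w=(\beta-a\beta^*)/\sqrt d$ and $J(w)=\frac\lambda d\sum_jr(\beta_j)$. After division by $d$, the objective in (2) is

$$
\max_u\ \frac{u^\top(\sigma\xi-Zw)}{\sqrt d}-\frac{\|u\|^2}2+J(w).
$$

Restrict $w$ to the ball of radius $L=\sqrt\delta\,\tau+1$. With probability tending to one, restricting $u$ to a sufficiently large fixed ball changes neither this objective nor its comparison version. Uniformly in $w$, the latter is within $o_P(1)$ of

$$
A(w)=\tfrac12f(w)_+^2+J(w),\qquad f(w)=\sqrt{\delta(\sigma^2+\|w\|^2)}-g^\top w/\sqrt d .
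$$

**Locating the minimizer.** Let $\bar\beta=\eta_\theta(a\beta^*+\tau g)$, and let $\bar w$ be the corresponding value of $w$. The law of large numbers and (3) give $\sigma^2+\|\bar w\|^2\to\delta\tau^2$ and $f(\bar w)\to\tau\lambda/\theta>0$. They also give $A(\bar w)\to A_0$ for a constant $A_0$, and

$$
\big\|\nabla f(\bar w)-(\bar w/\tau-g/\sqrt d)\big\|\to0 .
$$

The optimality condition for $\eta_\theta$ gives $-\frac{\tau\lambda}\theta(\bar w/\tau-g/\sqrt d)\in\partial J(\bar w)$. The function $f$ is strongly convex on the ball, uniformly in $d$, and $\frac12f(w)_+^2\ge\frac12f(\bar w)^2+f(\bar w)(f(w)-f(\bar w))$ whenever $f(\bar w)>0$. Combining these facts, for some $c>0$,

$$
A(w)\ge A_0+c\|w-\bar w\|^2-o_P(1)\quad\text{uniformly on the ball.}
$$

Let $\chi$ be either $\beta^{*\top}\Sigma_Q\beta/d$ or $\|\Sigma_Q^{1/2}\beta\|/\sqrt d$. As a function of $w$, it has a bounded Lipschitz constant with probability tending to one. Given $(\beta^*,\Sigma_Q)$, the entries of $\bar\beta$ are independent with means $m(\beta^*_j)$ and variances $v(\beta^*_j)$. Gaussian concentration therefore gives $\chi(\bar w)\to\chi_0$, where $\chi_0$ is $\langle\iota,m\rangle_Q$ or $(\langle m,m\rangle_Q+\mathbb E[qv])^{1/2}$, respectively.

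Let $S$ consist of the points of the ball with $|\chi-\chi_0|\ge\varepsilon$ or $\|w\|=L$. With probability tending to one, $S$ is at distance bounded below from $\bar w$. By the comparison theorem, there is $c'>0$ such that, with probability tending to one, the original objective is at least $A_0+c'$ on $S$ and has minimum at most $A_0+c'/2$ on the ball. Its minimizer over the ball is then interior, hence global, and lies outside $S$. Thus $\chi$ evaluated at $\widehat\beta$ converges to $\chi_0$.

The misclassification error is $1/\pi$ times the angle between $\Sigma_Q^{1/2}\widehat\beta$ and $\Sigma_Q^{1/2}\beta^*$, so (4) follows. The argument for $P$ is identical. ∎

## Appendix B. Proof of Theorem 1

Here $\sigma_\beta=1$, the operator $\eta_\theta$ is soft thresholding, and $q=\mathbb 1\{|b|=1\}/p$. Write $z=\theta/\tau$ and $h(z)=\mathbb E\,\eta_z(G)^2$. The function $h$ is positive and decreases to zero.

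We will use that the misclassification error satisfies

$$
\sin^2(\pi\mathcal R_P)=\min_c\mathbb E(c\,\eta_\theta(Y)-B)^2\le\mathbb E(\eta_\theta(Y)-B)^2 .
$$

So vanishing squared error on $P$ implies vanishing misclassification error on $P$.

**(a)** Take the solution of (3) in the rectangle (5). As $\lambda\to0$, we have $\theta\to0$ while $\tau$ stays bounded. Then (3) gives $\tau^2\to\sigma^2/(\delta-1)$, and (4) gives the claim.

**(b)** Set $z=p^{-1/4}$ and $\theta=z\tau$. Since $|\eta_\theta(Y)-B|\le\theta+\tau|G|$,

$$
\mathbb E(\eta_\theta(Y)-B)^2\le\epsilon_p\tau^2,\qquad\epsilon_p=h(z)+4p(1+z^2)\to0 .
$$

For small $p$, the intermediate value theorem gives a solution of the first equation in (3) with $\sigma^2/\delta\le\tau^2\le\sigma^2/(\delta-\epsilon_p)$. The second equation defines $\lambda>0$. For this $\lambda$, the squared error on $P$ tends to zero.

**(c)** For either metric, the hypothesis implies that the misclassification error on $P$ vanishes. This error satisfies

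$$
\sin^2(\pi\mathcal R_P)\ge\frac{\mathbb E[\eta_\theta(Y)^2;B=0]}{\mathbb E\,\eta_\theta(Y)^2}\ge\frac{(1-2p)\,\tau^2h(z)}{1+\tau^2}.
$$

Since $\tau^2\ge\sigma^2/\delta$, this forces $z\to\infty$. Hence

$$
\epsilon_p'=\Pr(|1+\tau G|>\theta)\le\Pr\big(|G|>z-\sqrt\delta/\sigma\big)\to0 .
$$

Under the probability measure with density $q(B)$, we have $|B|=1$, and $\eta_\theta(Y)=0$ with probability $1-\epsilon_p'$. The squared error on $Q$ is therefore at least $1-\epsilon'_p$. For misclassification error, Cauchy–Schwarz gives $0\le\cos(\pi\mathcal R_Q)\le\sqrt{\epsilon'_p}$. ∎

## Appendix C. Proof of Theorem 4 and Corollary 5

Sufficiency holds for every penalty: substitute Definition 3 into (4), using that $m$ is odd and $v$ is even.

For necessity, we assume only that $\mathcal R_Q$ is some function of $\mathcal R_P$. Replacing $B$ by $B/\sigma_\beta$, $r$ by $r(\sigma_\beta\,\cdot)$, and $\Sigma_Q$ by $\Sigma_Q/\kappa$, we may take $\sigma_\beta=\kappa=1$. The proof has four steps.

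1. *The only candidate.* Weak regularization forces the relation to be (1).
2. *Diagonal shifts.* Expanding (1) in the signal strength determines the even moments of $q$.
3. *The lasso.* Explicit Taylor coefficients, continued to negative thresholds, also determine the bilinear form.
4. *Rescaling.* The remaining penalties have the lasso as a scaling limit.

### C.1 Step 1: The Only Candidate

**Lemma 7.** *Let $\rho$ be the value of $\mathcal R_P$ for some estimator. There are estimators with $a=1$ and $\mathcal R_P=\rho$ whose $\mathcal R_Q$ is arbitrarily close to $\kappa\rho$ for squared error, and to $\frac1\pi\arctan(\sqrt{\kappa/\gamma}\tan\pi\rho)$ for misclassification error.*

*Proof.* By (4) and the properties of $m$ and $v$, $\rho$ lies in $(0,\infty)$ or $(0,1/2)$, respectively. Set $a=1$ and $\eta_0=\iota$. By dominated convergence, the risks in (4) are continuous in $(\tau,\theta)\in(0,\infty)\times[0,\infty)$.

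At $\theta=0$ we have $m=\iota$ and $v=\tau^2$. There the stated formulas hold exactly, and $\mathcal R_P$ increases strictly with $\tau$ through its whole range. Let $\tau_0$ give $\mathcal R_P=\rho$. For small $\theta>0$, the intermediate value theorem provides $\tau_\theta$ with $\mathcal R_P=\rho$ and $\tau_\theta\to\tau_0$. Continuity of $\mathcal R_Q$ completes the proof. ∎

Thus, if $\mathcal R_Q$ is a function of $\mathcal R_P$, the corresponding formula in (1) holds for every estimator. The same reasoning applies within the subfamily $a=1$.

To expand this identity, put $t=\tau^2$ and

$$
F(x)=\mathbb E\,\eta_\theta(x+\sqrt tG),\qquad H(x)=\mathbb E\,\eta_\theta(x+\sqrt tG)^2,\qquad W=H-F^2 .
$$

Then $m(b)=F(ab)$ and $v(b)=W(ab)$. Write $e_j=F^{(j)}(0)$, $w_j=W^{(j)}(0)$, and $h=H(0)$.

All derivatives of these functions grow at most polynomially, and $B$ has all moments. So their Taylor expansions in $a$ hold in $L^2$ to every finite order. Both $F$ and $H$ solve the heat equation $\partial_x^2=2\partial_t$.

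**Lemma 8.** *Let $f$ be odd with polynomial growth, and let $k$ be odd. If $\partial_x^k\,\mathbb Ef(x+\sqrt tG)$ vanishes at $x=0$ for all $t>0$, then $f$ is almost everywhere a polynomial of degree less than $k$. In particular, if $r$ is non-quadratic and $\theta>0$, then no $e_k$ with $k$ odd vanishes identically in $t$.*

*Proof.* By the heat equation and parity, all derivatives of order $j\ge k$ vanish at $x=0$. At $t=1$, these are the Hermite coefficients $\mathbb E[f(G)\mathrm{He}_j(G)]$, which proves the first claim. If $\eta_\theta$ is a polynomial, then it is a nonzero linear function, since it is odd, Lipschitz, and onto. The inclusion $y-\eta_\theta(y)\in\theta\,\partial r(\eta_\theta(y))$ then makes $r$ quadratic. ∎

Let $\Delta_k=\mathbb E[(q-1)B^k]$, so that $\Delta_0=0$. By density of polynomials, the first condition of flatness says that $\Delta_k=0$ for all even $k$. Similarly, the second need only be checked on odd monomials.

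### C.2 Step 2: Diagonal Shifts

**Squared error.** Let $\mathcal D(f,g)=\langle f,g\rangle_Q-\langle f,g\rangle_P$. The relation $\mathcal R_Q=\mathcal R_P$ reads

$$
\mathcal D(\iota,\iota)-2\mathcal D(\iota,m)+\big\{\mathcal D(m,m)+\mathbb E[(q-1)v]\big\}=0 .\tag{6}
$$

Only the middle term contains odd powers of $a$. For odd $j$, the coefficient of $a^j$ is $-2e_j\mathcal D(\iota,\iota^j)/j!$. Lemma 8 gives

$$
\mathcal D(\iota,\iota^j)=0\quad\text{for all odd }j.\tag{7}
$$

This holds for any $\Sigma_Q$. For diagonal $\Sigma_Q$, it says that $\Delta_{j+1}=0$, as required.

**Misclassification error.** Let $M_k=\mathbb E[qB^k]$, $N_Q=\mathbb E[qH(aB)]$, and $D_Q=\mathbb E[qBF(aB)]$. Define $N_P$ and $D_P$ in the same way with $q=1$. Since $M_0=1$ and $M_2=\gamma$, relation (1) gives

$$
\gamma^2\frac{N_Q}{D_Q^2}-\gamma=\frac{N_P}{D_P^2}-1 .\tag{8}
$$

We first show that $\gamma=1$. Write $e=e_1>0$, and let a dot denote differentiation in $t$. By the heat equation, the left side of (8) is

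$$
\frac h{a^2e^2}+\gamma\Big(\frac{\dot h}{e^2}-1\Big)-\frac{2M_4}{3\gamma}\,\frac{h\dot e}{e^3}+O(a^2).
$$

The right side has the same expansion with $q=1$.

Suppose that $\gamma\ne1$. Comparing constant terms gives $\dot h-e^2=Ch\dot e/e$, where $C=\frac23(M_4/\gamma-\mathbb EB^4)/(\gamma-1)$ does not depend on $t$ or $\theta$. In terms of

$$
V=h-te^2=\mathbb E\big(\eta_\theta(\sqrt tG)-e\sqrt tG\big)^2,
$$

this equation is

$$
\dot V-CV\dot e/e=(C-2)\,t\,e\,\dot e\qquad\text{for all }t,\theta>0.\tag{9}
$$

Write $\eta_\theta(y)=y-\theta g_\theta(y)$. Then $|g_\theta(y)|\le r'(|y|+)$, which is polynomially bounded, and $g_\theta\to g_0:=r'$ almost everywhere as $\theta\to0$. For $\theta\ge0$, define

$$
c_\theta(t)=\mathbb E[Gg_\theta(\sqrt tG)]/\sqrt t,\qquad E_\theta(t)=\mathbb E\big(g_\theta(\sqrt tG)-c_\theta\sqrt tG\big)^2 .
$$

Then $e=1-\theta c_\theta$ and $V=\theta^2E_\theta$. By dominated convergence, with derivatives placed on the Gaussian density, $c_\theta$, $E_\theta$, and their $t$-derivatives are continuous at $\theta=0$.

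Dividing (9) by $\theta$ and letting $\theta\to0$ gives $(C-2)\dot c_0=0$. If $\dot c_0$ vanished identically, Lemma 8 with $f=r'$ and $k=3$ would make $r$ quadratic. Hence $C=2$, and (9) says that $V/e^2$ is constant in $t$ for each $\theta$.

Dividing by $\theta^2$ and letting $\theta\to0$ shows that $E_0$ is constant. This constant is positive because $r'$ is not linear. On the other hand, $E_0(t)\le\mathbb E\,r'(\sqrt tG)^2\to r'(0+)^2$ as $t\to0$. Thus $\zeta_0=r'(0+)>0$, and $\eta_\theta$ vanishes on $[-\theta\zeta_0,\theta\zeta_0]$. Applying Cauchy–Schwarz to $\sqrt t\,e=\mathbb E[G\eta_\theta(\sqrt tG)]$ gives

$$
\frac V{e^2}\ge\frac t{\mathbb E[G^2;|G|>\theta\zeta_0/\sqrt t]}-t\longrightarrow\infty\qquad(t\to0).
$$

This contradicts the constancy of $V/e^2$. Therefore $\gamma=1$, that is, $\Delta_2=0$.

Equation (8) now becomes

$$
(N_Q-N_P)D_P^2=N_P(D_Q-D_P)(D_Q+D_P).
$$

Suppose that $k\ge4$ is the smallest even index with $\Delta_k\ne0$. The left side is $O(a^{k+2})$, and the right side is

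$$
\frac{2h\,e_1e_{k-1}\Delta_k}{(k-1)!}\,a^k+O(a^{k+2}).
$$

Thus $e_{k-1}$ vanishes identically, contradicting Lemma 8. So the shift is flat.

### C.3 Step 3: The Lasso under Arbitrary Shifts

Let $r(u)=|u|$ and take $(a,\tau,\theta)=(1,1/s,z/s)$ with $s,z>0$. By homogeneity, $m(b)=F(sb)/s$ and $v(b)=W(sb)/s^2$, where $F$ and $W$ are now computed at $t=1$ and threshold $z$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. We have $F'(x)=\bar\Phi(z-x)+\bar\Phi(z+x)$ and $H''=2F'$. Hence

$$
\begin{gathered}
e_1=2\bar\Phi(z),\qquad e_j=2\,\mathrm{He}_{j-2}(z)\,\phi(z)\quad(j\ge3\text{ odd}),\\
h=2(1+z^2)\bar\Phi(z)-2z\phi(z),\qquad w_k=2e_{k-1}-\sum_{i+j=k}\binom ki e_ie_j\quad(k\ge2\text{ even}).
\end{gathered}\tag{10}
$$

All sums over $i,j$ run over positive odd indices. The expressions in (10) are analytic on $\mathbb R$, so any polynomial identity among them for $z>0$ also holds for $z\le0$.

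We need the following fact.

> **(I)** For fixed $k$, the functions $e_ie_j$ with $3\le i\le j$ and $i+j=k$ are linearly independent.

Indeed, by the Hermite product formula, the lowest nonzero Hermite component of $\mathrm{He}_{i-2}\mathrm{He}_{j-2}$ has degree $j-i$. These degrees are distinct.

**Squared error.** Let $c_{ij}=\mathcal D(\iota^i,\iota^j)$. Put $\tilde e_1=e_1-1$, and $\tilde e_j=e_j$ for $j\ge3$. For even $k\ge2$, the coefficient of $s^k$ in $s^2(\mathcal R_Q-\mathcal R_P)=0$ gives

$$
\Delta_kw_k+\sum_{i+j=k}\binom ki c_{ij}\tilde e_i\tilde e_j=0 .
$$

For $k=2$, this reduces to $\Delta_2e_1+c_{11}(1-e_1)=0$ for all $e_1\in(0,1)$, so $\Delta_2=c_{11}=0$.

For $k\ge4$, it has the form

$$
2e_{k-1}\big\{\Delta_k(1-ke_1)+k\,c_{1,k-1}(e_1-1)\big\}+\phi(z)^2\cdot(\text{polynomial in }z)=0 .
$$

Divide by $e_{k-1}$. Letting $z\to+\infty$, where $e_1\to0$, gives $\Delta_k=kc_{1,k-1}$. Letting $z\to-\infty$, where $e_1\to2$, gives $(2k-1)\Delta_k=kc_{1,k-1}$. So both numbers vanish. By (I) and the symmetry of $c_{ij}$, so do the remaining $c_{ij}$. The shift is therefore flat with $\gamma=1$.

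**Misclassification error.** Define

$$
L_Q(f)=\langle\iota,f\rangle_Q/\gamma,\qquad[f,g]_Q=\langle f,g\rangle_Q-\gamma L_Q(f)L_Q(g),
$$

and likewise for $P$, with $\gamma$ replaced by $1$. With $F_s=F(s\,\cdot)$, put

$$
U_Q=[F_s,F_s]_Q+\mathbb E[qW(sB)],\qquad \Lambda_Q=L_Q(F_s),
$$

and define $U_P,\Lambda_P$ similarly. By (4), $\gamma\tan^2(\pi\mathcal R_Q)=U_Q/\Lambda_Q^2$. Thus (1) gives

$$
(U_Q-U_P)\Lambda_P^2=U_P(\Lambda_Q-\Lambda_P)(\Lambda_Q+\Lambda_P).\tag{11}
$$

We show by induction on even $k$ that the following numbers vanish:

$$
\Delta_k,\qquad l_k=(L_Q-L_P)(\iota^{k+1}),\qquad c_{ij}=[\iota^i,\iota^j]_Q-[\iota^i,\iota^j]_P\quad(i+j=k).
$$

We have $\Delta_0=l_0=0$, and $c_{1j}=0$ for all $j$. Assume the claim below $k$. Since $\Lambda_P$ and $\Lambda_Q$ equal $e_1s+O(s^3)$ and $U_P=h+O(s^2)$, the coefficient of $s^{k+2}$ in (11), divided by $e_1/k!$, gives

$$
e_1\Big\{\Delta_kw_k+\sum_{i+j=k,\ i,j\ge3}\binom ki c_{ij}e_ie_j\Big\}=\frac{2\,l_k\,h\,e_{k+1}}{k+1}.\tag{12}
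$$

Let $z\to-\infty$. Then $e_1=2+O(\phi)$ and $h=2(1+z^2)+O(z^2\phi)$.

For $k=2$, the left side of (12) tends to $-8\Delta_2$ and the right side to zero. So $\Delta_2=0$, and then $l_2=0$.

For $k\ge4$, dividing (12) by $8\phi(z)$ and using (10) gives

$$
(1-2k)\Delta_k\mathrm{He}_{k-3}(z)-\frac{l_k}{k+1}(1+z^2)\mathrm{He}_{k-1}(z)\longrightarrow0 .
$$

The two polynomials have different degrees, so $\Delta_k=l_k=0$. Now (12) and (I) give $c_{ij}=0$, which completes the induction.

Consequently, for odd $f,g$,

$$
\langle f,g\rangle_Q=[f,g]_P+\gamma L_P(f)L_P(g)=\mathbb E[fg]+(\gamma-1)\mathbb E[Bf]\,\mathbb E[Bg],
$$

and the shift is flat. This step used only estimators with $a=1$.

### C.4 Step 4: Rescaling to the Lasso

Let $\epsilon\to0$ if $r'(0+)>0$, and let $\epsilon\to\infty$ if $r$ is Lipschitz. In either case, $r(\epsilon u)/\epsilon\to\zeta_0|u|$ locally uniformly, for some $\zeta_0>0$.

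The map $y\mapsto\eta_{\epsilon\theta/\zeta_0}(\epsilon y)/\epsilon$ is the proximal operator of $\theta r(\epsilon\,\cdot)/(\epsilon\zeta_0)$. It therefore converges to soft thresholding at $\theta$, and it is dominated by $|y|$. For the estimator with parameters $(\epsilon,\epsilon\tau,\epsilon\theta/\zeta_0)$, the functions $m/\epsilon$ and $v/\epsilon^2$ thus converge, in $L^2$ and $L^1$ respectively, to those of the lasso with parameters $(1,\tau,\theta)$.

Misclassification error is invariant under this rescaling, so relation (1) passes to the lasso.

For squared error, (7) shows that $\mathcal D(\iota,f)=0$ for all odd $f$. Hence (6) is equivalent to the vanishing of the expression in braces. That expression is homogeneous under the rescaling, so (6) also passes to the lasso.

Step 3 now completes the proof of Theorem 4. ∎

### C.5 Proof of Corollary 5

**(a)** For a diagonal shift, $\gamma=\kappa$ says that $\mathbb E[\,q-\kappa\mid|B|\,]$ is orthogonal to both $1$ and $B^2$. If $|B|$ takes at most two values, this function must vanish, so the shift is flat.

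Otherwise, there are three disjoint sets of magnitudes with positive probability. Some nonzero linear combination $f$ of their indicators satisfies $\mathbb Ef=\mathbb E[fB^2]=0$. For small $\varepsilon>0$, the shift $\Sigma_Q=\operatorname{diag}(1+\varepsilon f(\beta^*_j))$ has $\gamma=\kappa=1$ and is not flat.

**(b)** Here $q=1$ and $\langle f,g\rangle_Q=\mathbb E[fg]+\mathbb Ef\,\mathbb Eg$. By Lemma 7 and (4), a relation for either metric would force $\mathbb E\,m(B)=0$ for all estimators. Expanding in $a$ and applying Lemma 8 shows that all odd moments of $B$ vanish. A sub-Gaussian law is determined by its moments, so $B$ would be symmetric. ∎

## Appendix D. Proof of Theorem 6

For a diagonal shift, (4) has a geometric form. In the Hilbert space of functions of $(B,G)$ with weight $q(B)$, the squared error is the squared distance between $B$ and $\eta_\theta(Y)$. The misclassification error is $1/\pi$ times their angle.

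### D.1 Lower Bounds

Choose slopes $s_1>s_2$ in $\mathcal S$, with $s_i=\zeta_i/u_i$ and $\zeta_i\in\partial r(u_i)$. For $\theta>0$, set

$$
a=1+\theta s_1,\qquad c=\frac{1+\theta s_1}{1+\theta s_2}>1,\qquad b_i=\frac{u_i+\theta\zeta_i}a .
$$

Since $\eta_\theta(u_i+\theta\zeta_i)=u_i$, we have $\eta_\theta(ab_1)=b_1$ and $\eta_\theta(ab_2)=cb_2$. In particular, $b_1\ne b_2$.

For $x>0$ and $M>1$, choose $0<\sigma_\beta<\min(b_1,b_2)$ and put

$$
\omega_1=\frac1{1+x^2},\quad\omega_2=\frac{x^2}{1+x^2},\quad p_i=\frac{\omega_i\sigma_\beta^2}{b_i^2}<\omega_i,\quad q_1=\frac1{\omega_1+M\omega_2},\quad q_2=Mq_1 .
$$

Let $B$ be symmetric, with $|B|=b_i$ with probability $p_i$ and $B=0$ otherwise. Let $\Sigma_Q=\operatorname{diag}(q(\beta_j^*))$, where

$$
q(\pm b_i)=q_i,\qquad q(0)=\frac{\sum_i(\omega_i-p_i)q_i}{\sum_i(\omega_i-p_i)}\in[q_1,q_2].
$$

Then $\mathbb EB^2=\sigma_\beta^2$ and $\kappa=\gamma=\omega_1q_1+\omega_2q_2=1$. The condition number of $\Sigma_Q$ is at most $M$.

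As $\tau\to0$, the variable $\eta_\theta(Y)$ converges in $L^2$ to $cB$ on the event $|B|=b_2$, and to $B$ elsewhere. For squared error, the ratio $\mathcal R_Q/\mathcal R_P$ therefore tends to $q_2$, which tends to $M$ as $x\to0$.

For misclassification error, as $\tau\to0$,

$$
\pi\mathcal R_P\to\alpha(x),\qquad\pi\mathcal R_Q\to\alpha(\sqrt M\,x),\qquad\text{where }\alpha(x)=\arctan(cx)-\arctan x .
$$

The ratio of these limits tends to $\sqrt M$ as $x\to0$. This proves the lower bounds in (a).

For (b), take $M=1/(cx^2)$ and let $x\to0$. Then $\alpha(x)\to0$, while

$$
\alpha(\sqrt M\,x)=\alpha(c^{-1/2})=\arcsin\frac{c-1}{c+1}.
$$

Choosing $s_1$ and $s_2$ near the extremes of $\mathcal S$ and taking $\theta$ large makes $c$ approach $K$.

### D.2 Upper Bounds

For (a), we have $\|\Sigma_Q\|\le M\operatorname{tr}\Sigma_Q/d\to M$, which bounds the squared error ratio. On the unit sphere, the map $u\mapsto\Sigma_Q^{1/2}u/\|\Sigma_Q^{1/2}u\|$ has differential of norm at most $\sqrt M$. It therefore increases angles by at most that factor, which bounds the misclassification ratio.

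For (b), we always have $\mathbb E[qBm]\ge0$, so $\mathcal R_Q\le1/2$. This settles the case $K=\infty$.

Let $K<\infty$. Then $r'(0+)=0$, so $y/\eta_\theta(y)\in1+\theta\mathcal S$ for all $y\ne0$. Hence $\eta_\theta(y)/y\in[c_0,Kc_0]$ for some $c_0>0$. With $\bar c=c_0(K+1)/2$,

$$
|\eta_\theta(Y)-\bar cY|\le\frac{K-1}{K+1}\,|\bar cY| .
$$

So the angle between $\eta_\theta(Y)$ and $Y$ is at most $\arcsin\frac{K-1}{K+1}$. Since $\gamma=\kappa=1$, the angle between $Y$ and $B$ is $\arctan\nu$, where $\nu=\tau/(a\sigma_\beta)$. The triangle inequality for angles gives

$$
\pi\mathcal R_Q\le\arcsin\frac{K-1}{K+1}+\arctan\nu .
$$

It remains to show that $\mathcal R_P\to0$ forces $\nu\to0$, uniformly over priors and estimators. With the convention $\operatorname{sgn}0=1$, consider the event

$$
|B|\le2\sigma_\beta,\qquad G\operatorname{sgn}B\le-1-2/\nu .
$$

By Chebyshev's inequality, it has probability at least $\frac34\bar\Phi(1+2/\nu)$. On this event, $Y\operatorname{sgn}B\le-\tau$, so $|\eta_\theta(Y)-c'B|\ge c_0\tau$ for every $c'\ge0$.

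The projection of $\eta_\theta(Y)$ onto $B$ has a nonnegative coefficient, and $\mathbb E\,\eta_\theta(Y)^2\le K^2c_0^2\tau^2(1+\nu^{-2})$. Hence

$$
\sin^2(\pi\mathcal R_P)\ge\frac{3\,\bar\Phi(1+2/\nu)}{4K^2(1+\nu^{-2})}.
$$

The right side is positive and increasing in $\nu$, and otherwise depends only on $K$. This completes the proof. ∎
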